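# Identifying a Finite Intact Space from Insufficient Views: Three Views for Each Pair of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-view intact space learning assumes that each view is insufficient while all views together are redundant. We ask whether redundancy determines the intact space when the view functions and the noise are both unknown. We consider a finite intact space whose views pass through independent, injective noise channels, and call a model 3-redundant if any two latent states differ in at least three clean views. Within this class we prove a structure theorem for all pairs of models with the same observed distribution. Every such ambiguity is finite. For almost all latent probabilities, the model is the unique smallest 3-redundant explanation of the data, unless it contains one particular configuration of eight states and five views. That exception really occurs. For balanced models with square channels and a positive separation parameter, we give a recovery algorithm whose time and sample size are polynomial in the size of the contingency table and explicit conditioning parameters. The results apply up to the sphere-packing bound on the number of states. Kruskal's criterion and its Lovitz–Petrov extension stop below the square root of the table size.

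## 1 Introduction

Objects are often measured by several devices, none of which sees the whole object. A camera cannot distinguish two scenes that agree inside its field of view, and a test item cannot distinguish two students who both have the skill it examines. Different devices confuse different pairs of objects, so their combination may still be complete.

Xu, Tao and Xu [1] formulated this situation as multi-view intact space learning. Each view is a noisy, non-invertible function of a latent point, and the views are jointly redundant. They proposed a robust estimator and bounded the loss caused by omitting views in terms of conditional mutual information. That bound concerns a given joint law of the latent point and its views. It does not show that unlabeled observations determine this law.

For finitely many latent states, the standard route to identifiability is Kruskal's theorem [2], which Allman, Matias and Rhodes [3] apply after merging the views into three groups. When views confuse states exactly, Kruskal's inequality requires each group to distinguish all states. Results for structured attribute models and latent bipartite graphs similarly rely on repeated measurement of the whole latent vector [4], [5]. Lovitz and Petrov [6] weakened Kruskal's condition substantially, and Sivan [7] recently made their criterion algorithmic.

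A second line of work is geometric. Codes of minimum distance three give independent tangent spaces to the variety of product tensors [8], [9], which is a local uniqueness statement. Tensors supported on codes of distance two, called free tensors, have diagonal one-view Gram matrices [10]. Van den Berg et al. [11] combined this fact with Kempf–Ness theory [12] to reduce the existence of a free basis to a question about unitary transformations.

These results leave the central question open. First, if the clean views have $N$ possible joint values, the criteria of [2] and [6] require fewer than $\sqrt N$ states, however the views are grouped (Section 5.3). Second, uniqueness for generic tensor factors does not cover insufficient views, whose factors coincide across states. Third, local uniqueness does not exclude a distant alternative, and we shall see that distant alternatives exist.

In this paper we require that each *pair* of states be distinguished by three views. The three views may depend on the pair. For finite intact spaces with independent injective channels, we prove the following within this class.

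- Any two models with the same observed law are related, after rescaling, by orthogonal transformations. These act only on parts of the intact space where the rescaled squared weights are pairwise uniform. This holds for all weights (Theorem 1).
- For almost all weights, the model is the unique smallest explanation, with exactly one exceptional configuration (Theorem 2).
- Balanced, separated models with square channels can be learned in time polynomial in $N$ and their conditioning (Theorem 3).

Unlike [2] and [6], we do not claim uniqueness among all tensor decompositions. The competing model must satisfy the same assumptions as the true one.

Our proofs borrow the convexity argument of [12], and [11] is the closest earlier work in technique. Diagonal reduced states of code-supported tensors [13], and the use of reduced states to fix local bases [14], are known in quantum information. The identifying role of latent dependence appears, for a different model, in [15].

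Section 2 defines the model and Section 3 gives the algorithm. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Section 7 contains the proofs.

## 2 Problem Formulation

### 2.1 Multi-view Model

Let the intact space $\mathcal X$ have $k$ states, with probabilities $\pi(x)>0$. There are $m\ge3$ surjective view functions $f^v:\mathcal X\to[q_v]=\{1,\dots,q_v\}$, whose values we call *symbols*. A view is insufficient if $f^v$ is not injective. Given $x$, the observations are independent, with

$$z^v\sim K_v(\,\cdot\mid f^v(x)),\qquad v=1,\dots,m .$$

The observation spaces are arbitrary measurable spaces. Throughout, each channel is **injective**: the $q_v$ measures $K_v(\cdot\mid a)$ are linearly independent. Only the law $P$ of $(z^1,\dots,z^m)$ is observed.

For finite $\mathcal X$ this includes the additive model $z^v=f^v(x)+\epsilon^v$ of [1], with any independent noises. Indeed, a characteristic function is nonzero near the origin, so distinct translates of a probability law are linearly independent. Our model also allows noise that depends on the clean symbol.

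### 2.2 Redundancy and Equivalence

**Definition 1.** A model is *$r$-redundant* if $f^v(x)\ne f^v(\tilde x)$ for at least $r$ views whenever $x\ne\tilde x$.

We identify $\mathcal X$ with the code $C=\{(f^1(x),\dots,f^m(x))\}$, which then has Hamming distance at least $r$. Put $N=\prod_vq_v$. Let $T\in\bigotimes_v\mathbb R^{q_v}$ equal $\pi$ on $C$ and zero elsewhere. Regarding channels as linear maps,

$$P=(K_1\otimes\cdots\otimes K_m)T .$$

Two models are *equivalent* if they differ only by relabeling symbols and states. Equivalent models give the same posterior law of the intact representation, up to labels.

For matrices $A_v$, we write $A=\bigotimes_vA_v$ unless stated otherwise. The operator $E^{[v]}$ applies the matrix $E$ in view $v$ alone. The norm $\|\cdot\|$ is Euclidean for tensors and spectral for matrices.

## 3 Optimization

For the algorithm, suppose that each $K_v$ is an invertible column-stochastic $q_v\times q_v$ matrix, with $q_v\ge2$. Let $\widehat P$ be the empirical table of $n$ independent examples. For $\lambda>0$, set $\Omega=\widehat P\widehat P^\top+\lambda I$ and consider

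$$\min_{|\det g_v|=1}\ \Phi(g)=\operatorname{tr}(g\Omega g^\top)=\|g\widehat P\|^2+\lambda\|g\|_F^2 .$$

Define the positive definite, trace-one matrix $\rho_v$ by

$$\operatorname{tr}(E\rho_v)=\operatorname{tr}(E^{[v]}g\Omega g^\top)/\Phi(g)\quad\text{for all }E .$$

Alternating minimization of $\Phi$ is a regularized form of tensor scaling [16], [17]. In our setting it removes the channels up to rescalings and rotations. The rotations are then found by diagonalizing a random combination of two-view statistics, a familiar device in spectral learning [18].

**Algorithm 1.** Input: $\widehat P$ and parameters $\lambda,L$.

1. Start from $g_v=I$. While some view has $\|q_v\rho_v-I\|_F>\lambda^2$, update that view by
$$g_v\leftarrow(\det\rho_v)^{1/(2q_v)}\rho_v^{-1/2}g_v .$$
2. Set $\widehat B=g\widehat P/\|g\widehat P\|$. Draw $F_u=(G_u+G_u^\top)/2$, where the $q_u\times q_u$ matrices $G_u$ have independent standard normal entries.
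3. Compute an orthonormal eigenbasis $\widehat U_v$ of the symmetric matrix $\widehat R_v$ defined by
$$\operatorname{tr}(E\widehat R_v)=\sum_{u\ne v}\langle\widehat B,E^{[v]}F_u^{[u]}\widehat B\rangle\quad\text{for all }E .$$
4. Divide each column of $g_v^{-1}\widehat U_v$ by its sum to obtain $\widehat K_v$.
5. Output the $\widehat K_v$, the tensor $\widehat T=\widehat K^{-1}\widehat P$, and $\widehat C=\{c:\widehat T(c)>1/(2L)\}$.

## 4 Theoretical Analysis

Sections 4.1 and 4.2 allow arbitrary observation spaces. Section 4.3 uses the setting of Section 3.

### 4.1 Ambiguity Analysis

Given a partition of each alphabet into *blocks*, a *box* is a product $Q=Q_1\times\cdots\times Q_m$ of blocks. A distribution on $Q$ is *$j$-wise uniform* if its marginal on any $j$ views is uniform.

The graph of a square matrix $A$ has an arrow $a\to b$ when $A(b,a)\ne0$. We call $A$ *indecomposable* if its diagonal entries are nonzero and its graph is strongly connected.

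**Theorem 1.** *Suppose two 3-redundant models $(T,K)$ and $(T',K')$ with injective channels have the same observed law. Then their alphabet sizes agree, and there are unique invertible matrices $A_v$, with column sums one, such that $K_v=K'_vA_v$ and $T'=AT$.*

*After relabeling the second model, there are partitions of the alphabets and positive diagonal matrices $D_v,D'_v$ such that:*

*(a) Each $U_v=D'_vA_vD_v^{-1}$ is orthogonal and block diagonal, with indecomposable diagonal blocks.*

*(b) The codes $C$ and $C'$ meet the same boxes. On each such box $Q$, the entrywise squares of $DT$ and of $D'T'$ are proportional to pairwise uniform distributions. If both $C\cap Q$ and $C'\cap Q$ have distance at least four, these distributions are 3-wise uniform.*

*The models are equivalent exactly when all blocks are singletons.*

The theorem makes no assumption on the positive weights or on the noise level. The same is true of its first consequence.

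**Corollary 1.** *Fix a 3-redundant model with injective channels.*

*(a) Only finitely many such models have the same observed law.*

*(b) Suppose no two symbols of a view co-occur in $C$ with exactly the same symbols of the other views. Then all such models with the same observed law are equivalent.*

Part (b) covers, in particular, the classical case of three sufficient views.

### 4.2 Identifiability Analysis

The exceptional configuration has one four-valued view and four binary views:

$$\mathcal O=\big\{\big((y_1+y_2,\,y_1+y_3),\,y_1,y_2,y_3,y_4\big):\ y\in\mathbb F_2^4,\ y_1+y_2+y_3+y_4=0\big\}.$$

**Definition 2.** An *isolated octet* in $C$ is a set of eight states such that, up to relabeling:

- they form $\mathcal O$ in five of the views;
- they agree in all remaining views;
- no other state uses any of their twelve symbols in those five views.

Our main identifiability result applies to every code of distance three.

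**Theorem 2.** *Let $C$ have $k$ words and distance at least three. There is a Lebesgue-null subset $\mathcal N_C$ of the probability simplex, depending only on $C$, such that the following hold for all positive $\pi\notin\mathcal N_C$ and all injective channels.*

*(a) Every 3-redundant model with injective channels and the same observed law has at least $k$ states.*

*(b) If $C$ has no isolated octet, every such model with $k$ states is equivalent to the given one.*

*Conversely, if $C$ has an isolated octet, there is a nonempty open set of weights for which, with suitable injective channels, an inequivalent 3-redundant model with $k$ states has the same observed law.*

Apart from this exception, the smallest 3-redundant explanation therefore recovers the number of states, their probabilities, the view functions and the noise laws, for almost all weights. An octet cannot occur if there are at most four views, or if every view has at most three symbols.

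### 4.3 Convergence and Sample Complexity

Call $C$ *balanced* if it carries a strictly positive distribution with uniform one-view marginals. Linear views $f^v(x)=W_vx$ on $\mathcal X=\mathbb F_q^d$ always give a balanced code.

For balanced $C$ and any positive $\pi$, there are positive diagonal $D_v$ such that $B=DT$ has unit norm and $p(c)=B(c)^2$ has uniform one-view marginals (Section 7.5). Fix such matrices. Writing $p_{vu}$ for the two-view marginals and $\operatorname{cond}$ for the spectral condition number, define

$$\kappa=\prod_v\operatorname{cond}(K_vD_v^{-1}),\qquad
\gamma^2=\min_{v,\ a\ne b}\ \sum_{u\ne v}\sum_s\big(p_{vu}(a,s)-p_{vu}(b,s)\big)^2 .$$

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let the model be 3-redundant and balanced, with invertible square channels, all $q_v\ge2$, and $\gamma>0$. For $\varepsilon,\delta\in(0,1)$, take*

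$$L\ge\max\{N,\kappa,1/\gamma,1/\pi_{\min},1/\delta\},\qquad
\lambda=\varepsilon^2L^{-c_0},\qquad n\ge\frac{2}{\delta\lambda^4}.$$

*Then Step 1 of Algorithm 1 stops within $2N^3\lambda^{-4}\log(2/\lambda)$ updates. With probability at least $1-\delta$, after relabeling,*

$$\widehat C=C,\qquad\|\widehat T-T\|\le\varepsilon,\qquad\max_v\|\widehat K_v-K_v\|\le\varepsilon .$$

Counting real arithmetic operations and symmetric eigendecompositions, the cost is polynomial in $L/\varepsilon$. No initial estimate is needed. The next proposition bounds $\kappa$ and $\gamma$ for typical weights.

**Proposition 1.** *Let $C\subseteq[q]^m$, $q\ge2$, have distance at least three, and suppose its uniform distribution is 3-wise uniform. Let $\pi(c)\propto e^{\theta_c/2}$, with $\theta_c$ independent and uniform on $[0,1]$. Put $\ell=\min(m,q)$. Then $\pi_{\min}\ge1/(2k)$, and the $D_v$ can be chosen so that $\kappa\le e^{m\ell}\prod_v\operatorname{cond}(K_v)$. With probability at least $1-\delta$,*

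$$\gamma\ge\frac{\delta\,e^{-m\ell-1}}{mq^4k}.$$

## 5 Examples

The following exact examples show why the qualifications in Theorem 2 are needed, and how large the intact space can be.

### 5.1 Dual Intact Spaces

Let each alphabet be a vector space over $\mathbb F_2$. Let $C$ be a linear code such that $C$ and $C^\perp$ both have distance at least three, counted in views. Both codes then use every symbol. Choose positive functions $w_v$ with positive Fourier transforms

$$\widehat w_v(b)=\sum_a(-1)^{a\cdot b}w_v(a).$$

This is a nonempty open condition. Put $\pi(c)=\prod_vw_v(c_v)$, scaled to have total mass one, and

$$A_v(b,a)=\frac{\widehat w_v(b)(-1)^{a\cdot b}}{q_v\,w_v(a)}. \tag{1}$$

These matrices are invertible, and Fourier inversion shows that their columns sum to one. The character sum underlying the MacWilliams identities [19] gives

$$(AT)(b)=\frac{|C|}{N}\,\mathbf 1\{b\in C^\perp\}\prod_v\widehat w_v(b_v).$$

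Thus $T'=AT$ is a positive distribution on $C^\perp$. For small $t>0$, both

$$K'_v=(1-t)\frac{\mathbf 1\mathbf 1^\top}{q_v}+tI,\qquad
K_v=K'_vA_v=(1-t)\frac{\mathbf 1\mathbf 1^\top}{q_v}+tA_v \tag{2}$$

are invertible and stochastic. The two models are inequivalent, yet $KT=K'T'$.

The self-dual binary $[8,4,4]$ code shows that the null set in Theorem 2 cannot be omitted. For the $[7,3,4]$ simplex code, all positive weights have product form. An open set of its weights therefore admits a second explanation with sixteen states, so the restriction to $k$ states in part (b) is also needed.

### 5.2 Two Views for Each Pair

The code $\{000,011,101,110\}$ is 2-redundant. With binary observations, its nine parameters map polynomially into a seven-dimensional simplex. By the constant rank theorem, almost every parameter belongs to a continuum of models with the same law. Hence three cannot be replaced by two in Corollary 1(a) or Theorem 2.

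### 5.3 Large Intact Spaces

For $k\ge2$, the reshaped Lovitz–Petrov criterion [6, Theorem 11], which contains Kruskal's, needs groups of views whose factor spans have dimensions $d_i\le k$ with $\sum_i(d_i-1)\ge2k-1$. Concavity of the logarithm gives

$$\log N\ge\sum_i\log d_i\ge\frac{\log k}{k-1}\sum_i(d_i-1)>2\log k .$$

So the criterion requires $k<\sqrt N$.

Theorem 2(b) and Proposition 1 apply to Reed–Solomon codes with $5\le m\le q$ and $k=N/q^2$. They also apply to binary Hamming codes with $m\ge7$ and $k=N/(m+1)$, which attain the sphere-packing bound.

Suppose the channel condition numbers are bounded, and fix $m$ in the Reed–Solomon case. For the random weights of Proposition 1, Algorithm 1 learns both families with time and sample size polynomial in $k$, $1/\varepsilon$ and $1/\delta$.

## 6 Conclusion

For finite intact spaces with independent injective channels, three distinguishing views for each pair of states leave only finitely many 3-redundant explanations of the data. For almost all weights the smallest explanation is unique, unless the code contains an isolated octet. Balanced, separated models with square channels can be learned in time polynomial in the table size and their conditioning. Efficient recovery of unbalanced codes and the extension to continuous intact spaces are not settled here.

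## 7 Proofs

### 7.1 Two Lemmas

**Lemma 1.** *Let $S,\tilde S$ be supported in a common code of distance at least $r\ge3$.*

*(i) For any set $J$ of fewer than $r$ views,*

$$\Big\langle\tilde S,\prod_{v\in J}E_v^{[v]}S\Big\rangle=\sum_c\tilde S(c)S(c)\prod_{v\in J}E_v(c_v,c_v).$$

*(ii) If every $E_v$ has zero diagonal, then $\sum_vE_v^{[v]}S$ vanishes on the code, and its squared norm is $\sum_v\sum_cS(c)^2\|E_ve_{c_v}\|^2$.*

*Proof.* Two codewords that agree outside $J$ are equal, which gives (i). The words obtained by changing one symbol of a codeword lie outside the code and are all distinct, which gives (ii). ∎

**Lemma 2.** *Let the $A_v$ be invertible and indecomposable. Suppose $S\ne0$ and $S'=AS$ both have supports of distance at least three. Then $S$ uses every symbol, and each $A_v$ becomes orthogonal after positive rescaling of its rows and columns.*

*Proof.* Let $I_v,I'_v$ be the sets of symbols used by $S,S'$ in view $v$. The nonzero slices along view $v$ have disjoint supports. The column spaces of the view-$v$ unfoldings are therefore $\mathbb R^{I_v}$ and $\mathbb R^{I'_v}$, and $A_v\mathbb R^{I_v}=\mathbb R^{I'_v}$. The nonzero diagonal gives $I_v\subseteq I'_v$, and equality follows by dimension. So $I_v$ is closed under arrows and is the whole alphabet.

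Fix $v$. Over $\tilde A=e^{\operatorname{diag}s}A_ve^{-\operatorname{diag}t}$ with $t_1=0$, minimize $\|\log(\tilde A^\top\tilde A)\|_F^2$. The normalization $t_1=0$ does not restrict $\tilde A$.

The minimum is attained. On a sublevel set, the singular values are bounded above and away from zero. Hence $s_b-t_a$ is bounded above for each arrow $a\to b$, including loops, and the determinant bounds $\sum_a(s_a-t_a)$ below. Each $s_a-t_a$ is therefore bounded, so $t_b-t_a$ is bounded above along arrows. Strong connectivity now bounds $t$, and then $s$.

For diagonal $\Lambda$, the derivative of the objective along $\tilde Ae^{\xi\Lambda}$ at $\xi=0$ is $4\operatorname{tr}(\Lambda\log(\tilde A^\top\tilde A))$. The same formula holds for left multiplication, with $\tilde A\tilde A^\top$. At a minimizer, both logarithms thus have zero diagonal.

Rescale $A_v,S,S'$ accordingly, and take polar decompositions $A_v=U_ve^{H_v}$. Both $H_v$ and $U_vH_vU_v^\top$ have zero diagonal. Put $H=\sum_vH_v^{[v]}$ and $\psi(\xi)=\|e^{\xi H}S\|^2$. Lemma 1(i) gives

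$$\psi'(0)=2\langle S,HS\rangle=0,\qquad\psi'(1)=2\langle S',UHU^\top S'\rangle=0 .$$

Since $\psi''(\xi)=4\|He^{\xi H}S\|^2\ge0$, we get $HS=0$. Every symbol is used, so Lemma 1(ii) gives $H_v=0$. ∎

### 7.2 Proof of Theorem 1

**Reduction to matrices.** The slices of $T$ along view $v$ are nonzero and have disjoint supports. Their images under $\bigotimes_{u\ne v}K_u$ are therefore linearly independent. Integrating $P$ against bounded functions of the other views thus produces exactly the span of the measures $K_v(\cdot\mid a)$.

This span is determined by $P$. Hence $q_v=q'_v$ and $K_v=K'_vA_v$ for a unique invertible $A_v$. Comparing total masses shows that its columns sum to one, and injectivity gives $T'=AT$. The models are equivalent exactly when every $A_v$ is a permutation matrix.

**Part (a).** Since $\det A_v\ne0$, we can relabel so that its diagonal entries are nonzero. Take as blocks the strongly connected components of its graph. The *height* of a block, and of each of its symbols, is the length of the longest path starting from it in the acyclic graph of components. Arrows between different blocks lower the height. Every block of positive height has an arrow that lowers the height by exactly one.

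Let $\bar A_v$ be the block diagonal part of $A_v$. It is invertible because $A_v$ is block triangular. Let $A_v^{(1)}$ be the part that lowers height by exactly one, and set $E_v=\bar A_v^{-1}A_v^{(1)}$. The diagonal blocks of $E_v$ are zero.

The *degree* of a word is the sum of the heights of its symbols. Let $T_j$ denote the degree-$j$ part of $T$, and let $\tau$ be the largest degree in $C$. Comparing degrees in $T'=AT$ gives

$$T'_\tau=\bar AT_\tau,\qquad
R:=\sum_vE_v^{[v]}T_\tau=\bar A^{-1}T'_{\tau-1}-T_{\tau-1}. \tag{3}$$

Call a block *active* if $T_\tau$ uses one of its symbols. Apply Lemma 2 to the first identity in each box where $T_\tau$ is nonzero. It shows that $T_\tau$ uses every symbol of every active block, and that the corresponding blocks of $\bar A_v$ can be rescaled to be orthogonal. Make these rescalings in $A,T,T'$. Supports, heights and the form of (3) are unchanged.

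We claim that $R=0$. Lemma 1(i) gives $\langle T_{\tau-1},E_v^{[v]}T_\tau\rangle=0$. Also $\bar A_u^{-\top}=\bar A_u$ on active blocks, so

$$\langle\bar A^{-1}T'_{\tau-1},E_v^{[v]}T_\tau\rangle
=\big\langle T'_{\tau-1},(\bar A_v^{-\top}E_v\bar A_v^{-1})^{[v]}T'_\tau\big\rangle=0 .$$

The last equality is Lemma 1(i) for $C'$, since the matrix in parentheses has zero diagonal. Summing over $v$ and using (3) yields $\|R\|^2=0$.

By Lemma 1(ii), $E_ve_a=0$ for every symbol $a$ of an active block. Every active block therefore has height zero, so $\tau=0$ and $T=T_\tau$. Since $T$ uses all symbols, all blocks are active and no arrow joins different blocks. This proves (a).

**Part (b).** The map $U$ acts orthogonally within each box, so the two codes meet the same boxes. Fix one of these boxes and restrict all matrices to its sides. Let $S$ and $S'=US$ be the normalized restrictions of $DT$ and $D'T'$, and put $p=S^2$.

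Let $J$ consist of two views, or of three if both supports have distance at least four. Fix $v\in J$ and symbols $s_u$ for $u\in J\setminus\{v\}$. Evaluate

$$\Big\langle S,\ E^{[v]}\prod_{u\in J\setminus\{v\}}(e_{s_u}e_{s_u}^\top)^{[u]}S\Big\rangle$$

by Lemma 1(i), first directly and then after applying $U$. The two values are $\operatorname{tr}(E\Delta)$ and $\operatorname{tr}(U_vEU_v^\top\Delta')$. Here $\Delta=\operatorname{diag}(p_J(a,s))_a$, and $\Delta'$ is also diagonal. As $E$ is arbitrary, $U_v\Delta=\Delta'U_v$.

Thus $\Delta_{aa}=\Delta'_{bb}$ along every arrow $a\to b$. The loops give $\Delta=\Delta'$, and connectivity makes $\Delta$ scalar. So $p_J$ does not depend on any of its arguments and is uniform. The same argument with $U^\top$ applies to $S'$.

Finally, all blocks are singletons exactly when every $A_v$ is diagonal. Since the columns sum to one, this means $A_v=I$, which is the only permutation matrix with nonzero diagonal entries. ∎

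### 7.3 Proof of Corollary 1

(a) An alternative model is determined by $(A_v)$. Fix its code $C'$, for which there are finitely many choices. The invertible tuples with column sums one and $\operatorname{supp}(AT)=C'$ form a semialgebraic set. Such a set has finitely many connected components [20], so it suffices to show that each point is isolated.

Otherwise, the set contains tuples $((I+\xi_jE_{v,j})A_v)_v$ with $\xi_j\downarrow0$ and $\sum_v\|E_{v,j}\|_F^2=1$. A subsequence of $(E_{v,j})_v$ has a nonzero limit $(E_v)_v$. Its column sums are zero, and $\sum_vE_v^{[v]}T'$ is supported in $C'$. Lemma 1(ii), applied to the off-diagonal parts, shows that every $E_v$ is diagonal. Hence every $E_v$ is zero, a contradiction.

(b) By Theorem 1(b), two symbols in one block co-occur with the same symbols of the other views. All blocks must therefore be singletons. ∎

### 7.4 Proof of Theorem 2

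**Step 1: the null set.** Fix partitions of the alphabets, and consider only boxes that meet $C$. Let $\mathcal W$ be the cone of positive $T\in\mathbb R^C$ for which some positive diagonal $D_v$ make $(DT)^2$ proportional to a pairwise uniform distribution in each box. Suppose $\mathcal W$ is nonempty.

For $j=1,2$, let $V_j(Q)$ be the span of the functions on $C\cap Q$ that depend on at most $j$ views. Under a pairwise uniform distribution, centered functions of different views are orthogonal. Hence

$$\nu_Q:=1+\sum_v(|Q_v|-1)=\dim V_1(Q)\le\dim V_2(Q)\le|C\cap Q|. \tag{4}$$

The inequality $\nu_Q\le|C\cap Q|$ is Rao's bound [21].

We may normalize one entry of $D_v$ in each block, because doing so multiplies each box by a constant. This leaves $\sum_\beta(|\beta|-1)$ parameters, where $\beta$ runs over all blocks of all views. In a box $Q$, the signed measures with constant two-view marginals form a space of dimension $|C\cap Q|-\dim V_2(Q)+1$. Thus $\mathcal W$ is a smooth image of an open set of dimension

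$$k-\sum_Q(\dim V_2(Q)-1)+\sum_\beta(|\beta|-1). \tag{5}$$

Every block is a side of at least one box, so (4) shows that (5) is at most $k$. Let $\mathcal N_C$ be the intersection of the simplex with the finitely many cones for which (5) is less than $k$. This is a null set.

Now take $\pi\notin\mathcal N_C$ and an alternative model. For the partitions given by Theorem 1, the dimension (5) equals $k$. This has two consequences:

- every block of size at least two is a side of exactly one box meeting $C$;
- $V_1(Q)=V_2(Q)$ for every such box, and for every other box meeting $C$.

By the second property, $V_1(Q)$ is an algebra. It contains the constants and separates points, so it contains all functions, and $|C\cap Q|=\nu_Q$. Applying (4) to $C'$ gives $|C'\cap Q|\ge\nu_Q$. Summing over boxes proves (a).

**Step 2: two possible shapes.** Suppose the alternative is inequivalent and has $k$ states. Choose a box $Q$ that meets $C$ and has a side of size at least two. Both codes have exactly $\nu=\nu_Q$ words in $Q$. Ignore the singleton sides and put $r_v=|Q_v|$.

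Let $p$ be the pairwise uniform distribution on either code. The constant function, together with orthonormal bases of the centered functions of each view, forms an orthonormal basis of $L^2(p)$. Completeness gives

$$1+\sum_v\big(r_v\mathbf 1\{c_v=\tilde c_v\}-1\big)=\frac{\mathbf 1\{c=\tilde c\}}{p(c)} .$$

Therefore $p(c)=1/\nu$, and

$$r_ur_v\mid\nu\quad(u\ne v),\qquad\sum_{v:\,c_v\ne\tilde c_v}r_v=\nu\quad(c\ne\tilde c). \tag{6}$$

The distribution $p$ is not 3-wise uniform. If it were, the product of two basis functions from different views would have norm one and be orthogonal to the whole basis.

By Theorem 1(b), one of the codes therefore has two words in $Q$ at distance exactly three. Number their three differing views so that $r_1\ge r_2\ge r_3\ge2$. By (6),

$$r_1r_2\le\nu=r_1+r_2+r_3\le3r_1 .$$

If $r_2=3$, all three sizes equal three and $\nu=9$. Then (4) and (6) force the full list of sizes to be $(3,3,3,3)$.

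Otherwise $r_2=r_3=2$. Now $4\mid r_1+4$ and $2r_1\le r_1+4$, so $r_1=4$ and $\nu=8$. Then (4) and (6) force the list $(4,2,2,2,2)$.

**Step 3: excluding $(3,3,3,3)$.** In either code, distinct words agree in exactly one of these four views, by (6). Each pair of symbols from two different views occurs exactly once.

Let $S,S'$ be the rescaled tensors on $Q$, and let $\alpha$ be a row of the relevant block of $U_4$. The tensor $S_\alpha=\sum_a\alpha_aS(\cdot,\cdot,\cdot,a)$ is obtained from a slice of $S'$ by orthogonal maps in the first three views. The three words of that slice differ in all three views. Hence

$$S_\alpha=\sum_{l=1}^3x_l\otimes y_l\otimes z_l$$

with orthonormal $z_l$. For the matrices $M_i=S_\alpha(i,\cdot,\cdot)$, each product $M_iM_j^\top=\sum_lx_l(i)x_l(j)y_ly_l^\top$ is therefore symmetric.

Fix $i\ne j$. For a symbol $s$ of view 3, let $c$ and $\tilde c$ be the words with $(c_1,c_3)=(i,s)$ and $(\tilde c_1,\tilde c_3)=(j,s)$. Then

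$$M_iM_j^\top=\sum_s\alpha_{c_4}\alpha_{\tilde c_4}S(c)S(\tilde c)\,e_{c_2}e_{\tilde c_2}^\top .$$

The map $c_2\mapsto\tilde c_2$ is a permutation of three symbols without fixed points, so it is a 3-cycle. A symmetric matrix supported on a directed 3-cycle is zero. Thus $\alpha_{c_4}\alpha_{\tilde c_4}=0$.

The three words with a given third symbol take all three symbols in view 4. Varying $i,j$ shows that $\alpha$ has at most one nonzero entry. This holds for every row, contradicting indecomposability.

**Step 4: the octet.** In the remaining case, (6) says that two words with the same four-valued symbol differ in all four bits. Any other two words differ in exactly two bits. After relabeling one bit, the binary parts are the eight even-weight words, and the four-valued view records their complementary pairs. This is $\mathcal O$.

The other sides of $Q$ are singletons. By Step 1, the five nontrivial blocks are used in no other box. So the octet is isolated, which proves (b).

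**Step 5: the converse.** Suppose $C$ has an isolated octet. The group $\mathcal O$ has distance three and projects onto every pair of views. Hence $\mathcal O^\perp$ has distance at least three, and it has $64/8=8$ words.

Give the octet weights $\prod_vw_v(c_v)$ as in Section 5.1, and give the other states arbitrary positive weights, with total mass one. The one-view functions span $\mathbb R^{\mathcal O}$ by (4), so $\log w\mapsto\log\pi|_{\mathcal O}$ is a linear surjection. These weights therefore form a nonempty open set.

Define $A_v$ by (1) on the octet's symbols in its five views, and by the identity elsewhere. Then $A$ replaces $\mathcal O$ by $\mathcal O^\perp$, with positive weights, and leaves the other states unchanged. The new code has $k$ words. Its distance is at least three, because the other states avoid the twelve symbols. The channels (2) give the same observed law, and the models are inequivalent because (1) is not a permutation matrix. ∎

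### 7.5 Proof of Theorem 3

**Existence of the scaling.** Let $V_0$ be the space of functions $\phi(c)=\sum_v\phi_v(c_v)$ on $C$ with $\sum_a\phi_v(a)=0$ for each $v$. By balance, all of them have mean zero under one strictly positive distribution. So $\sum_c\pi(c)^2e^{\phi(c)}$ is coercive on $V_0$ and has a positive definite Hessian. At its unique minimizer, $p\propto\pi^2e^\phi$ has uniform one-view marginals. We may take $D_v$ proportional to $\operatorname{diag}(e^{\phi_v/2})$.

Below, $O^*(x)$ denotes a quantity of norm at most $L^cx$, where $c$ is absolute and independent of $c_0$. We choose $c_0$ large at the end. Since $\mathbb E\|\widehat P-P\|^2\le1/n$, we have $\|\widehat P-P\|\le\lambda^2$ with probability at least $1-\delta/2$. Steps 2–4 assume this event.

**Step 1: termination.** Initially $\Phi\le1+\lambda N\le2$, and always $\Phi\ge\lambda$. An update multiplies $\Phi$ by $\det(q_v\rho_v)^{1/q_v}$. The eigenvalues $y$ of $q_v\rho_v$ lie in $(0,q_v]$, have mean one, and satisfy

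$$\log y\le y-1-\frac{(y-1)^2}{2q_v^2}.$$

Each update thus lowers $\log\Phi$ by at least $\lambda^4/(2N^3)$, which gives the iteration bound. Every $g_v$ has norm at least one, so at termination $\|g_v\|\le\|g\|\le\sqrt{2/\lambda}$.

**Step 2: approximate optimality.** Put $M_v=K_vD_v^{-1}$ and $g_v^\circ=|\det M_v|^{1/q_v}M_v^{-1}$. The matrices $g_v^\circ$, their tensor product $g^\circ$, and their inverses all have norm at most $\kappa$. Moreover,

$$g^\circ P=\omega B,\qquad(\kappa\sqrt N)^{-1}\le\omega\le\kappa .$$

Write $g_v^\circ g_v^{-1}=O_ve^{Y_v}$, with $O_v$ orthogonal and $Y_v$ symmetric and traceless. Since $\|e^{-Y_v}\|\le\kappa\sqrt{2/\lambda}$, we have $\|Y_v\|\le q_v\log(\kappa\sqrt{2/\lambda})=O^*(1/\lambda)$.

With $Y=\sum_vY_v^{[v]}$, the function $t\mapsto\log\Phi(e^{tY}g)$ is the logarithm of a positive combination of exponentials, so it is convex. By the stopping rule, its derivative at zero is

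$$2\sum_v\operatorname{tr}\big(Y_v(\rho_v-I/q_v)\big)=O^*(\lambda).$$

It follows that

$$\Phi(g)\le\Phi(g^\circ)+O^*(\lambda)=\omega^2+O^*(\lambda). \tag{7}$$

**Step 3: reduction to rotations.** Write $g_v=U_ve^{H_v}g_v^\circ$, with $U_v$ orthogonal and $H_v$ symmetric and traceless. Put $H=\sum_vH_v^{[v]}$, so that $gP=\omega Ue^HB$.

Lemma 1(i) and the uniform marginals give $\langle B,HB\rangle=0$. Jensen's inequality in an eigenbasis of $H$ gives $\langle B,e^HB\rangle\ge1$. Hence $\|e^HB\|^2\ge1+\|e^HB-B\|^2$. Since $\|g(\widehat P-P)\|\le\sqrt2\lambda^{3/2}$, inequality (7) implies

$$\omega^2\|e^HB-B\|^2+\lambda\|g\|_F^2=O^*(\lambda).$$

Consequently,

$$\|e^H\|=O^*(1),\qquad e^HB-B=O^*(\sqrt\lambda),\qquad\widehat B=UB+O^*(\sqrt\lambda). \tag{8}$$

Contracting $B$ in view $v$ with a unit vector $y$ gives a tensor of norm $q_v^{-1/2}$. By (8), the same contraction of $e^HB$ has norm at least $q_v^{-1/2}/2$. That norm is also at most $\|e^H\|\,\|e^{H_v}y\|\,q_v^{-1/2}$. Hence $\|e^{-H_v}\|\le2\|e^H\|$. As $\|e^{H_v}\|\le\|e^H\|$ too, we get $\|H\|=O^*(1)$.

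The inequality $|h|\le(1+|h|)|e^h-1|$ now gives $\|HB\|=O^*(\sqrt\lambda)$. Let $\Lambda_v$ be the diagonal part of $H_v$. By Lemma 1(ii),

$$\sum_v\|H_v-\Lambda_v\|_F^2/q_v\le\|HB\|^2=O^*(\lambda).$$

The entries of $\Lambda_v$ lie between the extreme eigenvalues of $H_v$. So $\|e^{\pm\Lambda_v}\|=O^*(1)$, and Duhamel's formula gives

$$e^{-H_v}=e^{-\Lambda_v}+O^*(\sqrt\lambda). \tag{9}$$

**Step 4: recovery.** If $\widehat B$ is replaced by $UB$ in the definition of $\widehat R_v$, Lemma 1(i) gives the matrix

$$R_v=U_v\operatorname{diag}(r)U_v^\top,\qquad r_a=\sum_{u\ne v}\sum_sp_{vu}(a,s)(U_u^\top F_uU_u)_{ss}.$$

Conditionally on the sample, the variables $(U_u^\top F_uU_u)_{ss}$ are independent standard normals. Each difference $r_a-r_b$ is thus a centered normal with standard deviation at least $\gamma$. By a union bound and Markov's inequality, with probability at least $1-\delta/2$ all these gaps exceed $\gamma\delta/(4N^2)$ and $\sum_u\|F_u\|_F^2\le4N^2/\delta$. On this event, $\widehat R_v-R_v=O^*(\sqrt\lambda)$.

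We use the Davis–Kahan theorem in the form of [22]. If a symmetric $R$ has eigenvalue gaps at least $\Delta$, then the ordered unit eigenvectors of a symmetric $\widehat R$, with suitable signs, are within $2^{3/2}\|\widehat R-R\|/\Delta$ of those of $R$. Hence $\widehat U_v=U_v\Sigma_v+O^*(\sqrt\lambda)$ for a signed permutation matrix $\Sigma_v$. By (9),

$$g_v^{-1}\widehat U_v=(g_v^\circ)^{-1}e^{-\Lambda_v}\Sigma_v+O^*(\sqrt\lambda).$$

Each column of $(g_v^\circ)^{-1}e^{-\Lambda_v}$ is a positive multiple of the corresponding column of $K_v$, with sum at least $L^{-c}$. After normalization and relabeling, $\widehat K_v=K_v+O^*(\sqrt\lambda)$.

The columns of $K_v=M_vD_v$ have norm at least $q_v^{-1/2}$. So the diagonal entries of $D_v$ are at least $q_v^{-1/2}/\|M_v\|$, and $\|K_v^{-1}\|\le\sqrt{q_v}\operatorname{cond}(M_v)$. This gives $\widehat K_v^{-1}K_v=I+O^*(\sqrt\lambda)$ and $\|K^{-1}\|\le\sqrt N\kappa$. Therefore

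$$\widehat T=(\widehat K^{-1}K)\big(T+K^{-1}(\widehat P-P)\big)=T+O^*(\sqrt\lambda).$$

For large $c_0$, all errors are below $\varepsilon/(4L)$. Since $\pi_{\min}\ge1/L$, thresholding returns $C$. ∎

### 7.6 Proof of Proposition 1

We have $\pi_{\min}\ge e^{-1/2}/k\ge1/(2k)$. Let $\mathbb E$ denote the uniform average over $C$. Let $\phi\in V_0$ minimize $Z=\mathbb Ee^{\theta+\phi}$, so that $p=e^{\theta+\phi}/(kZ)$. Jensen's inequality and comparison with $\phi=0$ give $1\le Z\le e$.

The uniform marginals of $p$ mean that $\mathbb E[e^{\theta+\phi}\mid c_v=a]=Z$. Pairwise uniformity gives $\mathbb E[\phi\mid c_v=a]=\phi_v(a)$, so Jensen's inequality yields $\phi_v(a)\le1$. Substituting this bound for the other views gives $1\le Z\le e^{\phi_v(a)+m}$. Since $\phi_v$ sums to zero, also $\phi_v(a)\ge1-q$. Therefore

$$-\ell\le\phi_v\le1,\qquad p(c)\ge e^{-m\ell-1}/k .$$

Hence $\prod_v\operatorname{cond}(D_v)\le e^{m(\ell+1)/2}\le e^{m\ell}$, which proves the bound on $\kappa$.

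Fix $v$, symbols $a\ne b$, and a view $u\ne v$. Put

$$h(c)=\big(\mathbf 1\{c_v=a\}-\mathbf 1\{c_v=b\}\big)\big(\mathbf 1\{c_u=1\}-1/q\big).$$

Then $\mathbb E_ph=p_{vu}(a,1)-p_{vu}(b,1)$. By 3-wise uniformity, $h$ is orthogonal under $\mathbb E$ to the constants and to $V_0$. Also $\mathbb Eh^2=2(q-1)/q^3\ge q^{-2}$.

Move $\theta$ along a line $\theta+th$ inside the cube. The minimizer $\phi$ is smooth in $t$ by the implicit function theorem. Differentiating the marginal constraints shows that $h+\dot\phi$ is uncorrelated under $p$ with every element of $V_0$. Thus

$$\frac{d}{dt}\mathbb E_ph=\operatorname{Var}_p(h+\dot\phi)\ge e^{-m\ell-1}\,\mathbb E(h+\dot\phi)^2\ge e^{-m\ell-1}q^{-2}.$$

On each such line, the event $|\mathbb E_ph|\le\xi$ occupies a $t$-interval of length at most $2\xi q^2e^{m\ell+1}$. The projection of the unit cube onto $h^\perp$ has volume $\|h\|_1/\|h\|_2$, and $\|h\|_1\le k$. By Fubini's theorem, the event has probability at most $2\xi kq^2e^{m\ell+1}$.

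A union bound over at most $mq^2/2$ choices of $(v,\{a,b\})$ gives $\Pr(\gamma\le\xi)\le mq^4ke^{m\ell+1}\xi$, as required. ∎
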